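# Limits of Efficient Online Learning of Rankings: Beyond Generalized Min-Sum Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotakis, Lianeas, Piliouras and Skoulakis learn rankings online by running gradient descent on doubly stochastic matrices and rounding obliviously. They obtain a constant regret ratio for Generalized Min-Sum Set Cover (GMSSC), and a deterministic rounding that loses a factor $2r$ on requests of size $r$. We study how far these guarantees can be improved when users do more than count relevant items. For arbitrary monotone stopping rules on $r$ items, the factor $2r$ remains valid, and we show that the best factor of an oblivious rounding is exactly $(2+o(1))\,r/(e\ln r)$. A polynomial-time learner attains it, and no polynomial-time learner gains more than a further factor $4+o(1)$ unless $\mathrm{NP}=\mathrm{RP}$. We then consider additive requests, for which those authors identify an NP-hardness obstacle to their method. Although GMSSC is now known to be $4$-approximable, we prove that additive requests are NP-hard to approximate within $4.999$. We also give a polynomial-time $7.3$-regret learner for them.

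## 1 Introduction

A user reads a ranked list from the top and stops when she has seen what she needs. A good ranking makes the typical user stop early. In *Generalized Min-Sum Set Cover* (GMSSC) [3], a user stops after seeing a prescribed number of her preferred items. In *Min-Sum Set Cover* (MSSC) [2], one item suffices.

Many users follow other rules. A reader may draw different amounts of information from different articles and stop when the total reaches her demand. We call this an *additive* request. A shopper may stop when she has seen one complete *bundle* of compatible products. Every monotone stopping rule can be described by such a list of bundles.

**General Requests and Online Learning.** In each round, a learner commits to a ranking, sees a request, and pays the depth at which that request stops. The learner is *$\alpha$-regret* if its average cost is asymptotically at most $\alpha$ times that of the best fixed ranking.

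Fotakis, Lianeas, Piliouras and Skoulakis [1] run Online Projected Gradient Descent on doubly stochastic matrices and round each matrix *obliviously*, that is, before seeing the request. They obtain a $28$-regret learner for GMSSC. For MSSC requests of size at most $r$, they also give a deterministic rounding that loses essentially $2r$.

Two features of their work point beyond GMSSC. First, the factor $2r$ holds for *every* monotone stopping rule on $r$ items (see Remark 1). Second, they suggest in a footnote that their subgradient computation may not extend past GMSSC, because it meets an NP-hard separation problem already for additive requests.

**Question 1.** *How far can the factor $2r$ be improved for general requests? Are additive requests really harder than GMSSC?*

**Our Approach and Techniques.** A doubly stochastic matrix does not record which items should appear together. Requests made of about $r/\ln r$ disjoint bundles exploit this, and they turn out to be asymptotically the worst case. Replacing the disjoint bundles by Reed–Solomon codewords turns the example into an NP-hardness proof. For additive requests, we use weights at widely separated scales, so that a single linear threshold is as hard to meet as two independent MSSC requests at once.

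Our learners solve no configuration LP. After each round they find a few inequalities that every stopping prefix satisfies, and that certify the performance of the rounding on the current matrix. These inequalities define the loss given to gradient descent.

**Our Results.** The table summarizes our bounds, which are in bold. We write $\rho(r)=r/(e\ln r)$. Polynomial-time lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$ and hold even offline.

| Requests | Algorithms | Upper bound | Lower bound |
|---|---|---|---|
| GMSSC | polynomial time | $28$ online [1], $4$ offline [9] | $4$ [2] |
| Additive | polynomial time | **7.3** | **4.999** |
| Any rule, size $r$ | oblivious rounding | $\boldsymbol{(2+o(1))\rho(r)}$ | $\boldsymbol{(2-o(1))\rho(r)}$ |
| Any rule, size $r$ | polynomial time | $\boldsymbol{(2+o(1))\rho(r)}$ | $\boldsymbol{(1/2-o(1))\rho(r)}$ |

Thus oblivious rounding can improve on $2r$ by a factor $(e+o(1))\ln r$ and by no more, and the optimal polynomial-time ratio is $\Theta(r/\log r)$. Additive requests are strictly harder than GMSSC, but only by a constant factor.

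**Related Work.** Feige, Lovász and Tetali [2] showed that the approximation threshold of MSSC is $4$. The ratio for GMSSC was reduced in [4, 5, 6], then to $4.642$ [7] and $4.509$ [8], and finally to $4$ by Sheng, Xu and Zhang [9]. Online learning for MSSC is also studied in [10, 11].

For additive requests with integer demand $K$, algorithms for submodular ranking give the ratio $O(\log K)$ offline [12] and online [13]. The technique of [4] leads one to expect a constant offline. We know of no earlier lower bound above $4$; the logarithmic hardness in [12] uses coverage functions. For requests of size $r$, satisfying *all* requests with few items is hard within $r-1-\epsilon$ [14]. This does not transfer to the average cost, since those requests are MSSC requests.

We borrow several ideas. Our disjoint bundles form the tribes function [15], and our first hardness proof rests on a theorem of Chan [16]. The second uses a gadget in the style of Feige [17] on smooth Label Cover [18, 19], and the weighted copies of [2]. Complementary sizes at separated scales were used by Fischer and Röglin [20] against a bin covering heuristic. Our rounding is a kernel rounding in the sense of [7]. Its analysis uses knapsack-cover inequalities [21, 4], a convex comparison as in [22], and a packing argument modeled on the sunflower lemma [23].

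## 2 Definitions and Notation

Let $U$ be a set of $n$ items. Let $\mathrm{DS}$ be the set of $n\times n$ doubly stochastic matrices, with rows indexed by items and columns by positions. The matrix of a permutation $\pi$ is $A^\pi$. For a vector $w$ we write $w(S)=\sum_{a\in S}w_a$.

**Definition 1 (Request).** A *request* $R$ is an upward-closed family of subsets of $U$, its *accepted* sets, with $U\in R$ and $\emptyset\notin R$. Its *bundles* are its minimal sets. Their union is its *support*, whose cardinality is the *size* of $R$. We set
$$\mathrm{AccessCost}(\pi,R)=\min\{i:\{\pi(1),\dots,\pi(i)\}\in R\}.$$

A general request is given by its list of bundles. An *additive* request $\{S:w(S)\ge K\}$ is given by nonnegative integer weights $w$ and a demand $K$, in binary. GMSSC is the case of weights in $\{0,1\}$.

**Definition 2 (Oblivious Rounding).** The *fractional access cost* $\mathrm{FAC}_R(A)$ is the minimum of $\mathbb E[\mathrm{AccessCost}(\sigma,R)]$ over random permutations $\sigma$ with $\mathbb E[A^\sigma]=A$. An *oblivious rounding* maps each $A\in\mathrm{DS}$ to a distribution $\mathrm P_A$ on permutations. It has *ratio* $\alpha$ on a class of requests if, for all $A$ and all $R$ in the class,
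$$\mathbb E_{\pi\sim \mathrm P_A}[\mathrm{AccessCost}(\pi,R)]\le\alpha\cdot\mathrm{FAC}_R(A).$$

Any convex function that is at most the access cost on permutation matrices is at most $\mathrm{FAC}_R$. Lower bounds on the ratio therefore apply to every convex relaxation on $\mathrm{DS}$, including that of [1].

**Remark 1.** The deterministic rounding $\pi_A$ of [1] has ratio $(2+\epsilon)r$ on all requests of size at most $r$. Indeed, let $i=\mathrm{AccessCost}(\pi_A,R)$, and let $X$ be the support of $R$ without the first $i-1$ items of $\pi_A$. The MSSC request $X$ costs $i$ under $\pi_A$. Every accepted set of $R$ meets $X$, so $\mathrm{FAC}_X\le\mathrm{FAC}_R$. Now apply the guarantee of [1] to $X$.

A learner is *$\alpha$-regret* if, for some constant $c>0$ and every request sequence,
$$\mathbb E\sum_{t=1}^T\mathrm{AccessCost}(\pi_t,R_t)\le\alpha\min_\sigma\sum_{t=1}^T\mathrm{AccessCost}(\sigma,R_t)+\mathrm{poly}(n)\,T^{1-c}.$$
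As in [1], our algorithms are stated with exact real arithmetic and exact projections.

In the *offline problem*, we minimize the expected access cost under an explicitly given distribution of requests. Feed polynomially many independent samples to an $\alpha$-regret learner and return a random $\pi_t$. Since the optimum is at least $1$, this is an $(\alpha+\epsilon)$-approximation in expectation. Hence an NP-hard gap larger than $\alpha$ excludes polynomial-time $\alpha$-regret learners, unless $\mathrm{NP}=\mathrm{RP}$.

## 3 Bounding the Regret from Below

The proofs for this section are in Appendix A.

### 3.1 Requests of Size $r$

Consider $q\approx r/\ln r$ disjoint bundles of $\ln r$ items each. The uniform matrix can serve them at cost about $n/(2q)$, by keeping each bundle together and spacing the bundles evenly. A ranking that does not know the bundles needs about $n/e$ positions to complete one.

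**Theorem 1.** *For every $r\ge2$ and infinitely many $n$, every oblivious rounding has ratio at least $(2-o(1))\,r/(e\ln r)$ on requests of size at most $r$.*

Throughout, $o(1)$ refers to $r\to\infty$. Theorem 1 makes no computational assumption. The next theorem applies to all efficient algorithms, whether or not they use matrices.

**Theorem 2.** *For every sufficiently large fixed $r$, the offline problem with requests of size at most $r$ is NP-hard to approximate within $(1/2-o(1))\,r/(e\ln r)$. No polynomial-time learner achieves this ratio unless $\mathrm{NP}=\mathrm{RP}$.*

### 3.2 Additive Requests

The hardness of MSSC comes from instances in which $\lambda$ times the size of a planted cover still leaves an $e^{-\lambda}$ fraction of the requests uncovered. With weights, we can raise this fraction to
$$\psi(\lambda)=2e^{-\lambda}-e^{-2\lambda}=1-(1-e^{-\lambda})^2 .$$
The planted cover meets the demand $K$ with a *large* item of weight $K-M^j$ and a *small* item of weight $M^j$. Any solution needs two large items, or a large item together with a small item of at least the same level $j$.

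Let $\check\psi$ be the largest convex function below $\psi$ on $[0,\infty)$.

**Lemma 1.** *For every $\eta>0$, a polynomial-time reduction maps a SAT formula to a set of items, integers $N$ and $K$, and a distribution of nonnegative integer weight vectors $w$, such that:*

1. *If the formula is satisfiable, some set $S$ of $N$ items has $w(S)\ge K$ for every $w$.*
2. *Otherwise, every set $S$ satisfies $\Pr[w(S)<K]\ge\check\psi(|S|/N)-\eta$.*

Weighted copies of this instance give a gap approaching $\big(\int_0^\infty\sqrt{-\check\psi'}\,\big)^2$. With $e^{-\lambda}$ in place of $\check\psi$, this expression is $4$. For our function it is $4.9992\ldots$.

**Theorem 3.** *The offline problem with additive requests is NP-hard to approximate within $4.999$, even with polynomially bounded weights. No polynomial-time learner for additive requests is $4.999$-regret unless $\mathrm{NP}=\mathrm{RP}$.*

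## 4 Rounding and Learning with Cuts

One algorithm matches Theorem 1 and complements Theorem 3. The omitted proofs are in Appendix B.

For $z\in\mathbb R_{\ge0}^U$, let the random set $S(z)$ contain each item $a$ independently with probability $\min\{1,z_a\}$.

**Definition 3 (Cut and Tail).** A *cut* for $R$ is a vector $g\in[0,1]^U$ with $g(S)\ge1$ for all $S\in R$. Let $\Phi$ be nonnegative and nonincreasing, with $\Phi(0)=1$. A class of requests has *tail* $\Phi$ if, given $R$ and $z$, one can compute in polynomial time a cut $g$ with
$$\Pr[S(z)\notin R]\le\Phi(\langle g,z\rangle).$$

**Definition 4 (Profile).** A *profile* is a convex, strictly decreasing, integrable function $u:[0,\infty)\to(0,1]$ such that $u(0)=1$ and $e^\lambda u(\lambda)$ is nondecreasing. Its *kernel* is $\kappa(x)=u^{-1}(x)$ for $0<x\le1$, and $\kappa(x)=0$ for $x>1$. We set
$$I=\int_0^\infty u(\lambda)\,d\lambda=\int_0^\infty\kappa(x)\,dx,\qquad J=\int_0^\infty\Phi(\kappa(1/x))\,dx .$$

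Every profile is $1$-Lipschitz and has $I\ge1$. Fix $\epsilon\in(0,1]$, let $s_i=(1+\epsilon)^i$, and let $m$ be the first index with $s_m\ge n+1$. For $0\le i<m$, define
$$z^i_a(A)=\sum_{j=1}^n\kappa(j/s_i)\,A_{aj}.$$

> **Algorithm 1: Rounding a matrix $A\in\mathrm{DS}$**
> 1. Draw independent uniform thresholds $\theta_a\in(0,1]$.
> 2. Set $S_i=\{a:z^i_a(A)\ge\theta_a\}$ for $i<m$, and $S_m=U$.
> 3. Order the items by $\tau_a=\min\{i:a\in S_i\}$, breaking ties arbitrarily.

Given $A$ and $R$, let $g^i$ be the cut that Definition 3 provides for $z^i(A)$. Keeping these cuts fixed, define a function of $B\in\mathrm{DS}$ by
$$\ell_{A,R}(B)=\max_{0\le i<m}\ s_i\cdot u\big(\langle g^i,z^i(B)\rangle\big).$$

**Lemma 2.** *Let $\alpha=(1+\epsilon)IJ$ and $G=n(n+1)\,\kappa(1/(n+1))$.*

1. *The function $\ell_{A,R}$ is convex and has efficiently computable subgradients of Euclidean norm at most $G$.*
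2. *Every permutation $\sigma$ satisfies $\ell_{A,R}(A^\sigma)\le\mathrm{AccessCost}(\sigma,R)$.*
3. *The output $\pi$ of Algorithm 1 on $A$ satisfies $\mathbb E[\mathrm{AccessCost}(\pi,R)]\le\alpha\cdot\ell_{A,R}(A)$.*

Parts 1 and 2 give $\ell_{A,R}\le\mathrm{FAC}_R$, so Algorithm 1 is an oblivious rounding of ratio $\alpha$.

> **Algorithm 2: Online learning with cuts**
>
> Start from the uniform matrix $A^1$. In round $t$:
> 1. Play the permutation $\pi_t$ that Algorithm 1 produces from $A^t$.
> 2. Receive $R_t$ and compute a subgradient $\nabla_t$ of $\ell_t=\ell_{A^t,R_t}$ at $A^t$.
> 3. Let $A^{t+1}$ be the Euclidean projection of $A^t-\frac{\sqrt{2n}}{G\sqrt t}\nabla_t$ onto $\mathrm{DS}$.

The guarantee of Online Projected Gradient Descent [24] holds for every sequence of convex losses, even when they depend on the iterates. The diameter of $\mathrm{DS}$ is at most $\sqrt{2n}$. So for every permutation $\sigma$,
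$$
\begin{aligned}
\mathbb E\sum_{t=1}^T\mathrm{AccessCost}(\pi_t,R_t)&\le\alpha\sum_{t=1}^T\ell_t(A^t)\le\alpha\sum_{t=1}^T\ell_t(A^\sigma)+O(\alpha G\sqrt{nT})\\
&\le\alpha\sum_{t=1}^T\mathrm{AccessCost}(\sigma,R_t)+O(\alpha G\sqrt{nT}).
\end{aligned}\tag{1}
$$

It remains to find tails for our two classes.

**Lemma 3.** *For large $r$ there is $\Lambda=(1+o(1))\,r/(e\ln r)$ such that requests of size at most $r$ have the tail that equals $1$ on $[0,\Lambda]$, equals $2/\ln^3r$ on $(\Lambda,r]$, and vanishes beyond $r$.*

**Lemma 4.** *Additive requests have tail $\min\{1,(2+\lambda)e^{-\lambda}\}$.*

Suitable profiles then give the following guarantees.

**Theorem 4.** *Requests of size at most $r$ admit an oblivious rounding and a polynomial-time learner with ratio $(2+o(1))\,r/(e\ln r)$.*

**Theorem 5.** *Additive requests admit a polynomial-time $7.3$-regret learner, with additive term $O(n^{5/2}\log n\cdot\sqrt T)$.*

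## 5 Conclusion

For general requests of size $r$, reducing rankings to doubly stochastic matrices costs a factor $(2+o(1))\,r/(e\ln r)$, and no efficient method does better by more than a constant factor. For additive requests the reduction still gives a constant ratio, but the ratio $4$ of GMSSC is out of reach. Two gaps remain open: the factor $4$ between Theorems 2 and 4, and the interval from $4.999$ to $7.3$ for additive requests.

## Appendix A. Omitted Proofs of Section 3

We repeatedly use that the access cost equals the number of rejected prefixes, counting the empty one.

### A.1 Proof of Theorem 1

Let $k=\lceil\ln r\rceil$ and $q=\lfloor r/k\rfloor$, and let $n\ge r^2$ be a multiple of $q$. Let $A$ be the uniform matrix. Consider a request $R$ with $q$ disjoint bundles of size $k$.

Arrange $U$ on a cycle so that each bundle is contiguous and consecutive bundles start $n/q$ apart. Read the cycle from a uniformly random starting point. Every item gets a uniform position, so the mean matrix is $A$. The distance to the next start of a bundle is uniform on $\{0,\dots,n/q-1\}$. Hence
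$$\mathrm{FAC}_R(A)\le\frac n{2q}+k\le\frac n{2q}\Big(1+\frac2r\Big).$$

Now choose such a request uniformly at random. A fixed set of $i$ items contains a given bundle with probability at most $(i/n)^k$. By a union bound, every permutation $\pi$ satisfies
$$\mathbb E_R[\mathrm{AccessCost}(\pi,R)]\ge\sum_{i=0}^{n-1}\big(1-q(i/n)^k\big)_+\ge n\int_0^{q^{-1/k}}(1-qx^k)\,dx=\frac{k}{k+1}\,nq^{-1/k}.$$
Since $q\le e^k$, we have $q^{-1/k}\ge1/e$. Averaging over $\pi\sim\mathrm P_A$, some request has ratio at least
$$\frac{2q}e\cdot\frac k{k+1}\cdot\frac r{r+2}=(2-o(1))\frac r{e\ln r}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Let $\mathbb G$ be a finite abelian group and $C$ a subgroup of $\mathbb G^k$. A *$C$-constraint* consists of distinct variables $v_1,\dots,v_k$ and a shift $b\in\mathbb G^k$. An assignment $f$ satisfies it if $(f(v_i)-b_i)_{i\le k}\in C$. An instance is a distribution of constraints, and its value is the largest probability of satisfaction.

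**Theorem (Chan [16]).** *Let $k\ge3$, and let $C$ be a proper subgroup of $\mathbb G^k$ such that every two coordinates of a uniform element of $C$ are uniform on $\mathbb G^2$. For every $\epsilon>0$, it is NP-hard to distinguish instances of value at least $1-\epsilon$ from instances of value at most $|C|/|\mathbb G|^k+\epsilon$.*

Let $k=\lceil2\ln r\rceil$, and let $q$ be the largest prime with $qk\le r$. By the prime number theorem, $q=(1-o(1))\,r/(2\ln r)$, so $q\ge k$ for large $r$. The subgroup
$$C=\{(x+iy)_{i=1}^k:x,y\in\mathbb F_q\}$$
has $q^2$ elements and satisfies the hypothesis. Take $\epsilon\le q^{2-k}$.

**Construction.** Let $p_v$ be the probability that a uniformly random coordinate of a random constraint holds the variable $v$. Let $N$ be the number of variables divided by $\epsilon$, rounded up. Replace $v$ by $\lceil Np_v\rceil$ clones, and let each constraint use independent uniform clones of its variables. The value is unchanged, because an assignment to the clones can be decoded by following one random clone of each variable. There are now at most $(1+\epsilon)N$ variables, each of probability at most $1/N$.

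Take the uniform mixture of $h$ disjoint copies of this instance, for a large constant $h$. The items are the pairs $(v,x)$ of a variable and a value $x\in\mathbb F_q$. A constraint becomes the request with bundles
$$\{(v_i,b_i+c_i):1\le i\le k\},\qquad c\in C.$$
Its size is $kq\le r$.

**Completeness.** Suppose the value is at least $1-\epsilon$. List the items of a good assignment first, one copy after another. Violated constraints cost at most $n\le(1+\epsilon)Nhq$. The expected cost is therefore at most
$$(1+\epsilon)N\Big(\frac{h+1}2+\epsilon hq\Big).\tag{2}$$

**Soundness.** Suppose the value is at most $2q^{2-k}$. Fix a set $S$ of items and let $L_v=\{x:(v,x)\in S\}$. For a random constraint put $Z=\frac1k\sum_i|L_{v_i}|$. Then $\mathbb E Z\le|S|/(hN)$.

Assign each variable an independent uniform value from its list, or any value if the list is empty. If a request accepts $S$, its constraint is satisfied with probability at least $\prod_i|L_{v_i}|^{-1}$. By the AM–GM inequality this is at least $Z^{-k}$. Consequently,
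$$\Pr[S\text{ is accepted and }Z\le q/e]\le(q/e)^k\cdot2q^{2-k}\le\frac{2q^2}{r^2}\le\frac2{k^2}.$$
Markov's inequality gives $\Pr[Z>q/e]\le e|S|/(hNq)$. Summing over prefixes, every permutation has expected cost at least
$$\sum_{s\ge0}\Big(1-\frac2{k^2}-\frac{es}{hNq}\Big)_+\ge\Big(1-\frac2{k^2}\Big)^2\frac{hNq}{2e}.\tag{3}$$

As $h\to\infty$ and $\epsilon\to0$, the ratio of (3) to (2) tends to $(1-2/k^2)^2q/e=(1/2-o(1))\,r/(e\ln r)$. $\blacksquare$

### A.3 Proof of Lemma 1

A Label Cover instance is a distribution of edges $(x,y)\in X\times Y$, with $x$ uniform, together with maps $p_{xy}:\Sigma\to\Gamma$. A labeling satisfies an edge if $p_{xy}$ sends the label of $x$ to the label of $y$. The PCP theorem and parallel repetition [18] give the following. For every $\delta>0$ there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from instances of value at most $\delta$.

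We may also assume *smoothness* [19]:
$$\Pr_{y\mid x}[p_{xy}(\xi)=p_{xy}(\xi')]\le\delta\qquad\text{for all }x\text{ and }\xi\ne\xi'.$$
To obtain it, take $\lceil1/\delta\rceil$-tuples of left vertices as the new left vertices, labeled by tuples. An edge replaces one uniformly chosen coordinate by a random neighbor. Its map projects that coordinate and keeps the others. Satisfiability is preserved. Fixing the chosen index and the other coordinates shows that the value does not increase. Two distinct labels can collide only if the chosen coordinate is the only one in which they differ.

**Construction.** The items are $X\times\Sigma$, and $N=|X|$. For a constant $d$ chosen below, put $M=d|\Sigma|+1$ and $K=M^{d+1}$. Draw $w$ as follows.

1. Draw $y$ from its marginal, and then independent neighbors $x_1,\dots,x_d$ from the edge distribution conditioned on $y$.
2. Independently for each $\zeta\in\Gamma$, draw a uniform ordered pair $(i_\zeta,i'_\zeta)$ of distinct indices in $[d]$ and a uniform *level* $j_\zeta\in[d]$.
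3. Consider each pair $(i,\xi)\in[d]\times\Sigma$, with *projection* $\zeta=p_{x_iy}(\xi)$. If $i=i_\zeta$, the pair is *large* and adds $K-M^{j_\zeta}$ to the weight of the item $(x_i,\xi)$. If $i=i'_\zeta$, it is *small* and adds $M^{j_\zeta}$. Otherwise it adds nothing.

This distribution has polynomial support.

**Completeness.** Let $S$ consist of the $N$ items of a satisfying labeling, and let $\zeta$ be the label of $y$. The indices $i_\zeta$ and $i'_\zeta$ contribute $K-M^{j_\zeta}$ and $M^{j_\zeta}$. Thus $w(S)\ge K$.

**Soundness.** Fix $S$ and let $L_x=\{\xi:(x,\xi)\in S\}$. Call $(i,\xi)$ *present* if $\xi\in L_{x_i}$, and let $Z$ be the number of present pairs. Then $Z<M$ and $\mathbb E[Z/d]=|S|/N$.

Since $Z<M$, each of the following two disjoint events implies $w(S)<K$:

- No present pair is large.
- Exactly one present pair is large, and all present small pairs have lower levels than it.

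Condition on Step 1, and suppose that the present pairs have distinct projections. Their types are then independent. For each level, a pair is large of that level with probability $1/d^2$, and small of that level with the same probability. The two events have total probability
$$\Big(1-\frac1d\Big)^Z+\frac Z{d^2}\sum_{j=1}^d\Big(1-\frac1d-\frac j{d^2}\Big)^{Z-1}.\tag{4}$$
As $d\to\infty$, uniformly for bounded $\lambda=Z/d$, this approaches
$$e^{-\lambda}+\lambda\int_0^1e^{-\lambda(1+t)}\,dt=\psi(\lambda).$$
Choose $\lambda_1$ with $\psi(\lambda_1)\le\eta/2$. Then choose $d$ so that (4) is at least $\psi(Z/d)-\eta/2$ whenever $Z\le B:=\lambda_1d$. These choices do not depend on $\delta$.

Call the outcome of Step 1 *bad* if $Z\le B$ and two present pairs have the same projection. To bound its probability we may ignore all lists longer than $B$. There are two kinds of collisions.

- For a fixed index $i$, smoothness bounds the probability of a collision within $L_{x_i}$ by $B^2\delta$.
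- For fixed $i\ne i'$, let $p$ be the probability of a collision between $L_{x_i}$ and $L_{x_{i'}}$. Label each $x$ uniformly from its list. Label each $y$ by projecting a fresh uniform label from the list of a random neighbor. Use arbitrary labels for empty or ignored lists. The expected value of this labeling is at least $p/B^2$, so $p\le B^2\delta$.

The outcome is thus bad with probability at most $d^2B^2\delta$, which is at most $\eta/2$ for small $\delta$. For every other outcome, the conditional probability of $w(S)<K$ is at least $\psi(Z/d)-\eta/2$. This is trivial when $Z>B$, since $\psi$ is decreasing. Jensen's inequality now gives
$$\Pr[w(S)<K]\ge\mathbb E[\psi(Z/d)]-\eta\ge\check\psi(|S|/N)-\eta.\qquad\blacksquare$$

### A.4 Proof of Theorem 3

Define
$$P=\int_0^\infty\sqrt{-\check\psi'(\lambda)}\,d\lambda,\qquad\varphi(v)=\min_{\lambda\ge0}\Big(\frac{\check\psi(\lambda)}{v^2}+\lambda\Big)\quad(v>0).$$
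The function $\varphi$ is nonnegative and nonincreasing.

**Claim 1.** *We have $P^2>4.999$ and $\int_0^\infty\varphi(v)\,dv=2P$.*

*Proof.* The function $-\psi'(\lambda)=2e^{-\lambda}(1-e^{-\lambda})$ increases up to $\ln2$ and then decreases. So $\check\psi$ follows the tangent from $(0,1)$ up to a point $\lambda_0$, and equals $\psi$ afterwards. The tangency condition is $e^{\lambda_0}=1+2\lambda_0$, which gives $\lambda_0=1.25643\ldots$. Put $v_0=\sqrt{-\psi'(\lambda_0)}=0.63817\ldots$. Substituting $y=e^{-\lambda}$,
$$P=\lambda_0v_0+\sqrt2\int_0^{e^{-\lambda_0}}\sqrt{\frac{1-y}y}\,dy=(1+\lambda_0)v_0+\sqrt2\arcsin(e^{-\lambda_0/2}).$$
The last two terms exceed $1.43998$ and $0.79588$. Hence $P>2.23586$ and $P^2>4.999$.

Let $\lambda(v)$ attain the minimum in $\varphi(v)$. For $v\neq v_0$, it is the length of the interval on which $\sqrt{-\check\psi'}>v$. Therefore $\int_0^\infty\lambda(v)\,dv=P$. The function $v^2\varphi(v)=\min_\lambda(\check\psi(\lambda)+v^2\lambda)$ is concave in $v^2$, has slope $\lambda(v)$ with respect to $v^2$, and tends to $0$ as $v\to0$. Thus $\varphi(v)=v^{-2}\int_0^v2x\lambda(x)\,dx$. Exchanging the order of integration gives $\int_0^\infty\varphi=2\int_0^\infty\lambda(x)\,dx=2P$. $\square$

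**Construction.** Fix a large constant $h$ and apply Lemma 1 with $\eta=1/h$. Take $h$ copies on disjoint sets of items, and give the requests of copy $t$ total mass $t^{-2}$. Normalizing the masses does not affect ratios.

To ensure that every request accepts the whole universe, multiply all weights and the demand by $hN+1$. Then add $(hN+1)K$ filler items, each of weight $1$ in every request. This does not change which sets of at most $hN$ items are accepted, and we only consider such sets below. All weights are polynomially bounded.

**Completeness.** List the sets from Lemma 1 in the order of the copies. The cost is at most
$$\sum_{t=1}^h t^{-2}\cdot tN\le N(1+\ln h).$$

**Soundness.** Fix a permutation and a real $s\in(0,h]$. Suppose its prefix of length $\lfloor sN\rfloor$ contains $\mu_tN$ items of copy $t$, so that $\sum_t\mu_t\le s$. Put $b=s/P$. By the definition of $\varphi$,
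$$t^{-2}\check\psi(\mu_t)\ge b^{-2}\big(\varphi(t/b)-\mu_t\big).$$
By Lemma 1, the mass of the requests that reject this prefix is at least
$$\frac1{b^2}\Big(\sum_{t=1}^h\varphi(t/b)-s\Big)-2\eta\ \ge\ \frac1b\int_{1/b}^{h/b}\varphi(v)\,dv-\frac s{b^2}-\frac2h .$$

Fix $\epsilon>0$. By Claim 1 there is a constant $c\ge1$, independent of $h$, such that the integral is at least $2P-\epsilon$ whenever $c\le s\le h/c$. For these $s$, the rejecting mass is at least $(P^2-\epsilon P)/s-2/h$. Integrating over $s$, the cost is at least
$$N\big((P^2-\epsilon P)(\ln h-2\ln c)-2\big).$$
For small $\epsilon$ and large $h$, the gap exceeds $4.999$. $\blacksquare$

## Appendix B. Omitted Proofs of Section 4

### B.1 Proof of Lemma 2

**Part 1.** Each term of the maximum is a convex function of a linear form in $B$. The coefficients of this form are $g^i_a\,\kappa(j/s_i)\le\kappa(1/(n+1))$. Since $s_i<n+1$ and $u$ is $1$-Lipschitz, a maximizing term gives a subgradient whose $n^2$ entries are at most $G/n$ in absolute value.

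**Part 2.** Let $c=\mathrm{AccessCost}(\sigma,R)$. The first $c$ items of $\sigma$ form an accepted set, and each has $z^i_a(A^\sigma)\ge\kappa(c/s_i)$. Since $g^i$ is a cut, $\langle g^i,z^i(A^\sigma)\rangle\ge\kappa(c/s_i)$. The $i$-th term of the maximum is therefore at most $s_i\,u(\kappa(c/s_i))\le c$.

**Part 3.** The sets $S_i$ are nested, and $S_0=\emptyset$ because $z^0=0$. We first show that
$$1+\mathbb E|S_i|\le Is_i\qquad(0\le i\le m).\tag{5}$$
For $i=m$ this follows from $I\ge1$. For $s\ge1$ and $x\in(0,1]$, the monotonicity of $e^\lambda u(\lambda)$ gives $\kappa(x/s)\ge\kappa(1/s)+\ln(1/x)$. As $\kappa$ is nonincreasing,
$$Is=\int_0^\infty\kappa(x/s)\,dx\ge1+\sum_{j\ge1}\kappa(j/s).$$
The columns of $A$ sum to $1$, so $\mathbb E|S_i|\le\sum_j\kappa(j/s_i)$ for $i<m$. This proves (5).

Next we decouple the items, as in [9, Lemma 3.1]. Let
$$\tau=\min\{i:S_i\in R\},\qquad\tau^{+a}=\min\{i:S_i\cup\{a\}\in R\}.$$
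Then $\tau^{+a}\le\tau$, and $\tau^{+a}$ is independent of $\theta_a$. Suppose $a$ appears strictly before position $\mathrm{AccessCost}(\pi,R)$. The prefix ending at $a$ is rejected and contains $S_{\tau_a-1}\cup\{a\}$, so $\tau_a\le\tau^{+a}$. Write $p_a(i)=\Pr[a\in S_i]$, which is nondecreasing in $i$. Using (5),
$$\mathbb E[\mathrm{AccessCost}(\pi,R)]\le1+\sum_a\mathbb E[p_a(\tau^{+a})]\le1+\sum_a\mathbb E[p_a(\tau)]\le I\cdot\mathbb E[s_\tau].$$

Finally, let $\ell=\ell_{A,R}(A)$. The term $i=0$ shows that $\ell\ge1$. For every $i<m$ we have $\langle g^i,z^i(A)\rangle\ge\kappa(\ell/s_i)$. So for $x\in[s_i,s_{i+1})$,
$$\Pr[s_\tau>x]=\Pr[S_i\notin R]\le\Phi(\kappa(\ell/s_i))\le\Phi\big(\kappa((1+\epsilon)\ell/x)\big).$$
The resulting bound also holds for $x<1$, where its right side is $1$, and for $x\ge s_m$, where its left side is $0$. Integrating over $x$ gives $\mathbb E[s_\tau]\le(1+\epsilon)\ell J$. $\blacksquare$

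### B.2 Proof of Lemma 3

Let $L=\ln r$, and put
$$W=L-7\ln L,\qquad\gamma=L^{-3},\qquad h=\lceil3e^W\ln L\rceil,\qquad\Lambda=\frac r{eW}+\frac{hW}\gamma .$$
Since $e^W=r/L^7$, the second term of $\Lambda$ is $O(r\ln L/L^3)$. Thus $\Lambda=(1+o(1))\,r/(eL)$.

Fix $R$ and $z$. Let $V$ be the support of $R$, and let $H=\{a:z_a\ge1\}$. If $H\in R$, then $S(z)$ is always accepted and the all-ones cut works. Assume $H\notin R$.

Set $c_a=-\ln\min\{1,z_a\}\in[0,\infty]$, so that $\Pr[F\subseteq S(z)]=e^{-c(F)}$ for every set $F$. Start with $B_0=\emptyset$. For $i=1,\dots,h$, as long as possible, choose a bundle $F_i$ with
$$c(F_i)\le W\qquad\text{and}\qquad c(F_i\cap B_{i-1})\le\gamma,$$
and set $B_i=B_{i-1}\cup F_i$. A bundle may be chosen more than once.

**Case 1: all $h$ steps succeed.** The sets $D_i=F_i\setminus B_{i-1}$ are disjoint, and each lies in $S(z)$ with probability at least $e^{-W}$. The probability that none does is at most $\exp(-he^{-W})\le\gamma$.

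Otherwise, condition on $i$ being the *last* index with $D_i\subseteq S(z)$. This event depends only on items outside $B_{i-1}$. So $F_i\cap B_{i-1}\subseteq S(z)$ with conditional probability at least $e^{-\gamma}\ge1-\gamma$, and in that case $S(z)$ is accepted. Altogether, $\Pr[S(z)\notin R]\le2\gamma$.

Let $g$ be the indicator vector of $V\setminus H$. It is a cut because $H\notin R$. Moreover $\langle g,z\rangle\le r$, so $\Phi(\langle g,z\rangle)\ge2\gamma$, as required.

**Case 2: the process stops early, with union $B$.** Then $c(B)\le hW$, and every bundle $F$ has $c(F)>W$ or $c(F\cap B)>\gamma$. Hence
$$g_a=\min\Big\{1,\ \frac{c_a}W+\frac{c_a}\gamma\Big\}\ \ (a\in B),\qquad g_a=\min\Big\{1,\ \frac{c_a}W\Big\}\ \ (a\in V\setminus B),$$
extended by zero outside $V$, is a cut. Only items with $0<z_a<1$ contribute to $\langle g,z\rangle$. For these, $z_ac_a=z_a\ln(1/z_a)\le1/e$. Therefore
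$$\langle g,z\rangle\le\frac r{eW}+\frac{c(B)}\gamma\le\Lambda,$$
and $\Phi(\langle g,z\rangle)=1$.

In both cases, the computation is polynomial in $n$ and the number of bundles. $\blacksquare$

### B.3 Proof of Lemma 4

Let $H=\{a:z_a\ge1\}$. If $w(H)\ge K$, the all-ones cut works. Otherwise put $D=K-w(H)$ and take the knapsack-cover cut: $g_a=\min\{1,w_a/D\}$ for $a\notin H$, and $g_a=0$ for $a\in H$.

We have $g(S)\ge1$ exactly when $w(S\setminus H)\ge D$, so $g$ is a cut. Since $S(z)\supseteq H$, the set $S(z)$ is rejected exactly when $Y:=g(S(z))<1$.

The variable $Y$ is a sum of independent $[0,1]$-valued variables, with total mean $\lambda=\langle g,z\rangle$. In the convex order, each summand is dominated by a Bernoulli variable of the same mean, which is in turn dominated by a Poisson variable of that mean. This order is preserved by independent sums. Hence
$$\Pr[Y<1]\le\mathbb E(2-Y)_+\le\mathbb E\big(2-\mathrm{Poisson}(\lambda)\big)_+=(2+\lambda)e^{-\lambda}.\qquad\blacksquare$$

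### B.4 Proof of Theorem 4

Use the tail of Lemma 3. Let $L=\ln r$, $\beta=L^{-2}$, $\epsilon=1/L$, and
$$u(\lambda)=(1-\beta)\Big(1-\frac\lambda{2\Lambda}\Big)_++\beta e^{-\lambda/r}.$$
This function is convex, strictly decreasing and integrable, with $u(0)=1$. For large $r$ we have $2\Lambda\le r$, and $-u'\le1/\Lambda\le\beta/e\le u$ on $[0,2\Lambda)$. Beyond $2\Lambda$ we have $-u'=u/r$. So $u$ is a profile. It satisfies
$$I\le\Lambda+\beta r=(1+o(1))\Lambda,\qquad J\le\frac1{u(\Lambda)}+\frac{2L^{-3}}{u(r)}\le\frac2{1-\beta}+\frac{2e}L=2+o(1).$$
Thus $\alpha=(2+o(1))\,r/(e\ln r)$. Also $u(\lambda)\le e^{-\lambda/r}$, so $\kappa(1/(n+1))\le r\ln(n+1)$. We may assume $r\le n$, so the additive term in (1) is $\mathrm{poly}(n)\sqrt T$. Lemma 2 and (1) complete the proof. $\blacksquare$

### B.5 Proof of Theorem 5

Use the tail of Lemma 4 and $u(\lambda)=2/(1+e^{2\lambda/5})$. This function is convex on $[0,\infty)$ and has $-u'\le\frac25u$. It is therefore a profile, with $I=5\ln2$.

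Substitute $x=1/u(\lambda)$ in $J$ for $x\ge1$. Bound $\Phi$ by $1$ up to $\lambda=1.15$, and by $(2+\lambda)e^{-\lambda}$ afterwards. This gives
$$J=1+\frac15\int_0^\infty\Phi(\lambda)e^{2\lambda/5}\,d\lambda\le\frac{1+e^{0.46}}2+\frac{e^{-0.69}}5\Big(\frac{3.15}{0.6}+\frac1{0.36}\Big)<2.098.$$
Hence $IJ<7.272$, and $\epsilon=1/300$ gives $\alpha<7.3$. Finally, $\kappa(1/(n+1))=\frac52\ln(2n+1)$, so the additive term in (1) is $O(n^{5/2}\log n\cdot\sqrt T)$. $\blacksquare$
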